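# Transformations of ω-Programs and the Rank of Liveness Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pettorossi, Proietti and Senni verify logic programs on infinite lists by transforming them, with unfold/fold rules, into a decidable monadic form. We ask for which infinite state systems this method can prove that no run has infinitely many final events. We consider specifications made of a safety property and of tail recursive predicates that wait for a final event. We allow the transformation to be iterated, and useless and contradictory clauses to be deleted after each round.

We show that, with local stratifications taking finitely many values, some specification of a system has a proof if and only if its set of runs has finite rank. For live systems over two letters this is the Cantor–Bendixson rank. In particular, there is a live one-counter system for which no specification in our class has such a proof. With local stratifications into the natural numbers, every live system whose set of runs is effectively closed has a specification with a proof.

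## 1 Introduction

The usual way of proving a liveness property of a reactive system is to show that no run visits the final states of a Büchi automaton infinitely often. For systems with infinitely many states this problem is undecidable. Hence a mechanical method solves only a part of it, and one would like to know which part.

Pettorossi, Proietti and Senni (2010a) proposed a method based on *ω-programs*, that is, logic programs on infinite lists. Seven unfold/fold rules are used to turn a specification into a *monadic* ω-program, and a decision procedure is then applied. The side conditions of the rules refer to a local stratification. The authors point out that the method applies to infinite state systems, and that no algorithm can make its first step always succeed. This leaves open for which systems a successful transformation *exists*.

In this paper we answer that question for specifications in which the system is given as a safety property and the Büchi condition is given by tail recursive waiting predicates (Definition 3). We allow any number of transformation sequences, each followed by the customary deletion of useless and contradictory clauses. We prove the following.

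(i) If the local stratifications take finitely many values, a proof can exist only when the set of runs has finite rank, in a topological sense. The rank does not depend on how the system is programmed.

(ii) Conversely, if the rank is finite, then one sequence, based on a level mapping and followed by clause deletion, gives a proof, once a monitor that does not change the runs has been added.

(iii) If the local stratification may take all natural numbers as values, the same holds for every live system whose set of runs is effectively closed, whatever its rank.

Thus, with finitely many strata, the method handles a burst of final events of Ackermannian length, but not a counter that is decremented at unpredictable times. With infinitely many strata the whole liveness argument can be moved into the side condition.

Section 2 recalls the rules, and Section 3 introduces specifications and their rank. Section 4 states the results. Section 5 proves (ii) and (iii), and Section 6 compares the results with earlier work. The proof of (i) is in the Appendix.

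## 2 Programs and Transformation Rules

We follow Pettorossi et al. (2010a). There are three types: `fterm` (finite terms), `elem` (a finite alphabet Σ), and `ilist` (the set Σ^ω, with constructor [a|X]). A predicate has at most one argument of type `ilist`, its *list argument*. Programs are finite. The function symbols for finite terms are finitely many and include 0, s and a binary symbol, so numbers, words and tuples can be coded.

A variable of a clause is *existential* if it does not occur in the head. Bodies are taken up to the order of their literals. The complement of a literal L is written ∼L.

A *local stratification* σ maps ground atoms to countable ordinals. We put σ(¬A) = σ(A)+1 and require σ(H) ≥ σ(L) for every ground instance of a clause with head H and body literal L. A *level mapping* is a local stratification into ℕ that depends only on the predicate. A program that has one is *stratified*. M(P) is the perfect model of P.

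A *transformation sequence* P₀,…,P_r is built by the rules below. Predicates of P₀ are *old*. Those introduced by R1 are *new*, and the clauses that R1 adds are their *defining clauses*.

**R1. Definition.** Add K ← B₁, …, K ← B_m. The B_i are non-empty conjunctions of old literals, and K is a fresh predicate applied to distinct variables, each of which occurs in some B_i.

**R2. Instantiation.** Replace a clause γ by the clauses γ{X/[a|X]}, for a ∈ Σ.

**R3. Positive unfolding.** Replace a clause by all its resolvents, on one body atom, with the clauses of the current program.

**R4. Negative unfolding.** Let K_i ← B_i, for 1 ≤ i ≤ m, be the current clauses whose heads unify with A. Suppose that they have no existential variables and that A = K_iθ_i for every i. Replace H ← ¬A ∧ G by the clauses H ← ∼L₁ ∧ … ∧ ∼L_m ∧ G, one for each choice of literals L_i in B_iθ_i.

**R5. Subsumption.** Delete a clause whose head is an instance of the head of another clause with empty body.

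**R6. Positive folding.** Let δ: K ← B be the only defining clause of a new predicate. Replace H ← Bθ ∧ G by H ← Kθ ∧ G, provided that θ maps the existential variables of δ to distinct variables occurring in none of H, G, Kθ.

**R7. Negative folding.** Let K ← L₁, …, K ← L_m be the defining clauses of a new predicate, where the L_i are literals and there are no existential variables. Replace H ← (∼L₁ ∧ … ∧ ∼L_m)θ ∧ G by H ← ¬Kθ ∧ G.

A body atom is *σ-maximal* if, in every ground instance of the clause, its stratum is at least that of each body literal. A clause is *σ-tight* if it has a σ-maximal atom whose stratum always equals that of the head. A clause is *σ-max derived* if its history in the sequence includes a positive unfolding on an old σ-maximal atom. Clauses with different histories are regarded as different.

**Definition 1 (Admissible Sequence).** Let σ be a local stratification for P₀. A transformation sequence is *admissible* if:

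1. its defining clauses are locally stratified by σ;
2. whenever R6 folds γ using δ, the clause δ is σ-tight, and γ has an old head or is σ-max derived;
3. the clauses produced by R7 are locally stratified by σ.

By Lemma 1 and Theorem 1 of Pettorossi et al. (2010a), all programs of an admissible sequence are locally stratified by σ, and M(P_r) is the perfect model of P₀ together with the defining clauses.

In a *monadic* ω-program every head has the form p or q([a|X]), with a ∈ Σ, and every body atom has the form p or q(Y). Of the remaining requirements we use only that the program is stratified. For a monadic T one can decide whether M(T) ⊨ ∃X prop(X) (Pettorossi et al. 2010b).

A set of predicates is *useless* if every clause for one of them has a positive body atom with a predicate in the set. A *clean-up* may delete clauses whose body contains an atom and its negation. It may then delete all clauses that have a positive body atom with a predicate in some useless set. Deletions of this kind are standard (Fioravanti et al. 2004). They preserve the perfect model, because no proof tree uses a deleted clause.

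**Definition 2 (Proof).** A *round* is an admissible sequence followed by a possibly empty clean-up. A *proof* for a program S is a finite succession of rounds, starting from S, that ends as follows: the clauses for prop and for the predicates on which prop depends form a monadic program T, and M(T) ⊭ ∃X prop(X).

Each round has its own σ, and predicate names are never reused. The proof is *finitely stratified* if each σ takes finitely many values.

The original method is the case of one round with an empty clean-up. The stratifications in both of its verification examples take finitely many values.

## 3 Specifications of Reactive Systems

Fix a non-empty set Φ ⊆ Σ of *final events*. A list is *accepting* if it contains infinitely many final events.

**Definition 3 (Specification).** A *specification* is a stratified ω-program S with no existential variables of type `ilist`. It contains the clause prop(X) ← ¬bad(X), and prop occurs nowhere else. Every other predicate is of one of three kinds.

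(i) A *data predicate* has no list argument.

(ii) A *waiting predicate* e has one clause for each a ∈ Σ. It is e(U,[a|X]) ← if a ∈ Φ, and e(U,[a|X]) ← e(t_a,X) otherwise. Here U is a possibly empty tuple of distinct variables, and t_a is a tuple of terms in those variables.

(iii) An *error predicate* has a list argument. In its clauses, error predicates occur only positively and waiting predicates only negatively. The predicate bad is of this kind.

Let S⁻ be S without the clauses that contain a negated waiting atom. The set of *runs* of S is

Runs(S) = {w ∈ Σ^ω : bad(w) ∉ M(S⁻)}.

We say that S is *live* if no run is accepting.

Waiting atoms are true on accepting lists. Hence an accepting list satisfies prop if and only if it is a run, and a proof for S shows that S is live. Typically S consists of a program recognizing the violations of a safety property, a waiting predicate ev, and the following clauses, for a ∈ Σ:

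```
bad(X) ← rej(X)     rej([a|X]) ← ¬ev(X)     rej([a|X]) ← rej(X)
```

Then prop defines exactly the accepting runs. Error and data clauses may use existential variables of the other two types, and negated data atoms, freely. For instance, in Example 4 of Pettorossi et al. (2010a), the definition of not_a_run and the monadic clauses derived for rejecting both have the form we require.

A proof tree for bad(w) in S⁻ inspects only a finite prefix of w, so Runs(S) is a closed set. Stratified programs on finite terms define exactly the arithmetical relations (Apt and Blair 1990). So, by compactness, the set of prefixes of runs is arithmetical. We call Runs(S) *effectively closed* if the complement of that set is recursively enumerable. This is so when the data and error clauses of S⁻ are definite.

**Definition 4 (Rank).** For Z ⊆ Σ^ω, let D(Z) be the set of lists x such that, for every m, some y ∈ Z agrees with x on the first m symbols and has a final event at a position ≥ m. The *rank* of Z is the least k with D^k(Z) = ∅. It is *infinite* if there is no such k.

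A set of finite rank contains no accepting list. If Σ = {a,b}, Φ = {b} and Z contains no accepting list, then D(Z) is the set of accumulation points of Z. For closed Z it is therefore the Cantor–Bendixson derivative.

A *delay* is a nondecreasing function d: ℕ → ℕ with d(n) > n. Let next_d(n,w) be the least position p ≥ d(n) at which w has a final event. It is ∞ if there is none, or if n = ∞. We write next_d^k for the k-fold iterate in the first argument.

**Lemma 1 (Rank and Delays).** Let k ≥ 1. Then D^k(Z) = ∅ if and only if there is a delay d such that next_d^k(0,w) = ∞ for all w ∈ Z. If the set of prefixes of Z is arithmetical, d can be chosen arithmetical.

*Proof.* Let W_j be the set of prefixes of D^j(Z). By compactness, u ∈ W_{j+1} if and only if u has arbitrarily long extensions in W_j that end with a final event. In particular W_{j+1} ⊆ W_j.

Suppose W_k ≠ ∅, and let d be a delay. Starting from the empty word, choose successive extensions in W_{k−1},…,W₀ that end with final events at positions p₁ ≥ d(0), p₂ ≥ d(p₁), and so on. Any w ∈ Z extending the last one has next_d^k(0,w) ≤ p_k.

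Suppose W_k = ∅. For u ∈ W_j − W_{j+1}, let m(u) be the least number such that no extension of u in W_j longer than m(u) ends with a final event. Put

d(n) = n + 1 + max{m(u) : u ∈ W₀, |u| ≤ n+1},

where max ∅ = 0. This delay is arithmetical in W₀. Assume that w ∈ Z and that p_i = next_d^i(0,w) is finite for 0 ≤ i ≤ k. Let u_i be the prefix of w of length p_i+1. If u_i ∈ W_j − W_{j+1}, then u_{i+1} ∉ W_j. Hence u_k ∉ W₀, a contradiction. ∎

## 4 Power of the Transformation Rules

**Theorem 1 (Finitely Stratified Proofs).** Let S be a specification.

(i) If S has a finitely stratified proof, then Runs(S) has finite rank.

(ii) If Runs(S) has finite rank, then some specification with the same runs has a one-round proof whose stratification is a level mapping.

**Theorem 2 (Proofs with Infinitely Many Strata).** Let S be a live specification such that Runs(S) is effectively closed. Then some specification with the same runs has a one-round proof whose local stratification takes values in ℕ.

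Theorem 1(i) applies in particular to the original method. The proofs in Theorem 1(ii) and Theorem 2 use a clean-up. In the two examples below, Σ = {a,b} and Φ = {b}.

*Example 1.* Let g be an unbounded computable function, and let the runs be the lists aⁿbᵐa^ω with m ≤ g(n). A delay with d(p) > p + max{g(n) : n ≤ p} shows that the rank is at most 2, so Theorem 1(ii) applies. By pumping, every closed ω-regular set containing these runs contains an accepting list. Hence no finite state over-approximation proves liveness.

*Example 2.* Consider the following error clauses, together with those for rej and ev.

```
bad(X) ← load(0,X)               spend(N,[a|X]) ← spend(N,X)
load(N,[a|X]) ← load(s(N),X)     spend(s(N),[b|X]) ← spend(N,X)
load(N,[b|X]) ← spend(N,X)       spend(0,[b|X]) ←
```

The runs are a^ω and the lists aⁿbx in which x contains at most n occurrences of b. This is a deterministic one-counter system, and its liveness can be established by pushdown model checking (Bouajjani et al. 1997).

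Given d and k, take n ≥ max(k, d(0)) and place the later b's as far apart as d requires. By Lemma 1 the rank is infinite. Hence *no* specification with these runs has a finitely stratified proof, whatever auxiliary predicates, strategy and number of rounds are used.

The natural argument for Example 2 is lexicographic. Either the counter decreases, or it is unchanged and the next b gets closer. Informally, Condition 2 of Definition 1 lets the second quantity be renewed only when the stratum drops. The Appendix shows that no indirect use of the rules avoids this restriction.

The proof pretends that all waiting atoms are true. Then prop holds on every run, and the atoms supporting it have proof trees that close after a bounded number of waits. This property survives every finitely stratified round. In a monadic program it lets us pump a run with sufficiently many widely spaced final events into a true witness for prop.

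## 5 Constructing Proofs of Liveness

In both constructions we rename bad to bad₀ everywhere in S except in the clause for prop. We then add the clause bad(X) ← bad₀(X) and a monitor, and call the result S′.

*Proof of Theorem 1(ii).* By Lemma 1, choose k ≥ 1 and an arithmetical delay d with next_d^k(0,w) = ∞ for every run w. Let late be a data predicate, defined by a stratified program, that holds of numerals m, n if and only if n ≥ d(m). For i = 1,…,k, add a unary waiting predicate ev_i and the clauses below.

```
 1. bad(X) ← start_1(0,0,X)
 2. start_i(M,N,X) ← ¬clock_i(M,N)
 3. start_i(M,N,X) ← skip_i(M,N,X)
 4. start_{k+1}(M,N,X) ←
 5. skip_i(M,N,[a|X]) ← skip_i(M,s(N),X)        for a ∈ Σ
 6. skip_i(M,N,X) ← late(M,N) ∧ ready_i(N,X)
 7. ready_i(N,X) ← ¬ev_i(X)
 8. ready_i(N,X) ← wait_i(N,X)
 9. wait_i(N,[a|X]) ← wait_i(s(N),X)            for a ∉ Φ
10. wait_i(N,[a|X]) ← start_{i+1}(N,s(N),X)     for a ∈ Φ
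11. clock_i(M,N) ← late(M,N)
12. clock_i(M,N) ← clock_i(M,s(N))
```

Here N is the current position, and M is the position of the last final event counted, initially 0. The predicate clock_i holds of all numerals, and clause 7 is absent from S′⁻. So start₁(0,0,w) holds in S′⁻ only if next_d^k(0,w) < ∞. Therefore Runs(S′) = Runs(S).

Choose a level mapping in which

start_{i+1} < wait_i < ev_i < ready_i < skip_i < clock_i < start_i.

Place these predicates above late and the predicates inherited from S, except for bad and prop, which come on top. By R1 introduce

```
u_i(M,N,X) ← clock_i(M,N) ∧ ¬skip_i(M,N,X)
v_i(N,X)   ← ev_i(X) ∧ ¬wait_i(N,X)
```

at the levels of clock_i and ev_i, respectively. These clauses are σ-tight, and their first atoms are σ-maximal. Unfolding ¬start_i, for i ≤ k, produces an instance of the body of u_i. Unfolding ¬ready_i produces an instance of the body of v_i.

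In the clause for prop, unfold ¬bad and ¬start₁, and fold with u₁.

In the clause for u_i, instantiate X, and unfold clock_i and ¬skip_i. Each resulting body is C ∧ ¬skip_i(M,s(N),X) ∧ E, where C is clock_i(M,s(N)) or late(M,N), and E is ¬late(M,N) or ¬ready_i(N,[a|X]). If C is the clock atom, fold with u_i. Otherwise, either the body is contradictory, or we unfold E and fold with v_i.

In the clause for v_i, instantiate X, and unfold ev_i and ¬wait_i. For a ∉ Φ, fold with v_i. For a ∈ Φ, unfold ¬start_{i+1}. This removes the clause if i = k, and otherwise we fold with u_{i+1}.

Every folded clause has an old head or is σ-max derived, so the sequence is admissible. After the contradictory clauses are deleted, prop, the u_i and the v_i form a useless set. The clean-up leaves no clause for prop, so T is empty. ∎

*Proof of Theorem 2.* Let 𝓜 be a deterministic Turing machine that halts exactly on the words that are not prefixes of runs. Code its configurations by a state and two stacks. Then its steps are given by pattern matching, and its initial configuration on a word V is a term init(V).

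The monitor has states (H,C). The word H is the history, and each event a changes it to H·a. The term C = ⟨V,R,Q⟩ consists of a word under test, a timer, and a configuration. It changes only at final events, by the following rules, for a ∈ Σ:

```
⟨V, R·a, q⟩    ⇒ ⟨V, R, q′⟩        for each step pattern q ⇒ q′ of 𝓜
⟨V·a, nil, Q⟩  ⇒ ⟨V, H, init(V)⟩
⟨nil, nil, Q⟩  ⇒ ⟨H, H, init(H)⟩
```

Write these rules as t_j ⇒ t_j′. The t_j are pairwise non-unifiable. The monitor is *stuck* if C matches none of them. Let c = ⟨nil,nil,nil⟩. From (nil,c), the monitor gets stuck only if 𝓜 halts on a prefix of the input, and so never on a run.

On an accepting list x, the monitor gets stuck from *every* pair of ground terms. Suppose it does not. The first two rules decrease (V,R) lexicographically, so the third applies infinitely often. Between two such applications the second rule takes H apart completely, so the initial history is a well-formed word u. Every prefix of ux is then tested with arbitrarily long timers. The list ux is accepting, so it is not a run. As Runs(S) is closed, 𝓜 halts on some prefix of ux, and the monitor gets stuck.

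Hence, for all ground H, C and every list x, the number ν(H,C,x) of rule applications is finite. Now add these clauses:

```
bad(X) ← go(nil,c,X)            alive(t_j) ←
go(H,C,X) ← ¬alive(C)           go(H,C,X) ← ¬e(H,C,X)
go(H,C,X) ← mon(H,C,X)

mon(H,C,[a|X]) ← mon(H·a,C,X)       e(H,C,[a|X]) ← e(H·a,C,X)    for a ∉ Φ
mon(H,t_j,[a|X]) ← go(H·a,t_j′,X)   e(H,C,[a|X]) ←               for a ∈ Φ
```

Then S′ is a specification with the same runs as S. Give the atoms with predicates mon, e and go the strata 2ν, 2ν+1 and 2ν+2, where ν is evaluated at their arguments. Give alive stratum 0, keep the levels inherited from S, and give bad(x) and prop(x) the least strata their clauses permit. This is a local stratification into ℕ.

Introduce the σ-tight clause

```
z(H,C,X) ← alive(C) ∧ e(H,C,X) ∧ ¬mon(H,C,X)
```

with stratum 2ν+1 for z. In the clause for prop, unfold ¬bad and ¬go, and fold with z. In the clause for z, instantiate X and unfold the σ-maximal atom e. For a ∉ Φ, unfold ¬mon and fold. For a ∈ Φ, unfold alive, ¬mon and ¬go in this order, and fold. The sequence is admissible, and {prop, z} is useless at its end. ∎

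The steps of this last proof can be written down without knowing whether S is live. They are admissible for some σ if and only if it is.

## 6 Related Work and Conclusions

Pettorossi et al. (2010c) give a strategy for applying their rules. Related transformation systems have been developed for co-logic programs (Seki 2012) and for fixpoint logic (Kobayashi et al. 2020). These papers concern correctness and applications. We know of no earlier description of the liveness properties that have a proof.

The closest negative result is due to Zhu (1994), who bounds the gain in efficiency that folding and unfolding can achieve on functional programs. Theorem 1(i) also rests on a quantitative invariant. Here the invariant must survive negation and changes of stratification, and the resulting condition is sufficient as well as necessary.

Several ingredients are adapted from earlier work:

- The weights in Proposition 1 come from the proof trees of Tamaki and Sato (1984) and the μ-consistent trees of Pettorossi et al. (2010a).
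- Lemma 2(a) is a form of the independence of goals that share no variables (Hermenegildo and Rossi 1995).
- Lemma 7 uses breakpoints in the manner of Miyano and Hayashi (1984).
- Our monitors play the role of history variables (Abadi and Lamport 1991) and of delay variables (Apt et al. 1984).
- Cholak and Blair (1994) showed that local stratification can encode well-foundedness.

Ranks defined by derivatives are classical (Kechris and Louveau 1990). Example 2 was suggested by the fact that one needs Σ⁰₁ induction to show that an unbounded set has finite subsets of every size (Simpson and Yokoyama 2013).

Theorem 1(i) has two limits. It does not cover additional rules, such as goal replacement, or deletion of useless clauses in the middle of a sequence. It also does not cover programs outside Definition 3, such as those that express waiting by an existential position variable, as clause 6 of Example 4 in Pettorossi et al. (2010a) does before it is transformed. Within these limits, no strategy can reach Example 2 with finitely many strata.

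## Appendix A. Proofs for Section 4

We prove Theorem 1(i). Fix a specification S and a finitely stratified proof for it. All clauses and predicates below are those that occur in this proof.

We first show that the existential variables used in establishing prop do not interact with the list. In Definitions 5 and 6, Lemma 2 and Condition (J3), a *variable* has type `fterm` unless we say otherwise. Unification acts on such variables independently of the arguments of other types.

**Definition 5 (Detached Variables).** The *expansion* of a conjunction G is obtained by dropping all signs and repeatedly replacing each atom whose predicate was introduced by R1, in any round, by the atoms in the bodies of its defining clauses. These are instantiated accordingly and given fresh existential variables. The result is a finite set of atoms with predicates of S.

A set 𝒴 of variables is *detached* in G if it can be enlarged by some of the fresh variables so that the following holds: every atom of the expansion that contains a variable of the set is a data atom and has all its variables in the set.

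A conjunction is *loose* if the set of all its variables is detached in it. A clause is *loose* if its body becomes loose when the variables of its head are replaced by ground terms. The choice of these terms is immaterial.

A substitution θ *carries* 𝒴 to 𝒵 on G if, for each variable Y of G, the variables of Yθ all lie in 𝒵 when Y ∈ 𝒴, and all lie outside 𝒵 otherwise. Two facts are immediate.

(D1) A set is detached in G if and only if it is detached in each literal of G.

(D2) If 𝒴 is detached in G and θ carries 𝒴 to 𝒵 on G, then 𝒵 is detached in Gθ.

**Definition 6 (Favourable Literals).** The *favourable* literals of S are the atoms with predicate prop, the waiting atoms, the negated error atoms, and the data literals of both signs.

Let p be introduced by R1, with no existential list variable in its defining clauses. Its atoms are favourable if those clauses are loose and all their body literals are favourable. Its negated atoms are favourable if the complements of all those body literals are favourable. No other literal is favourable.

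**Lemma 2 (Syntactic Invariants).** Let γ: H ← B be a clause.

(a) Let A be an atom renamed apart from γ, and let θ be a most general unifier of A and H. If 𝒴 is detached in A, then θ carries 𝒴, on A, to a set that is detached in Bθ.

(b) If H is favourable, then γ is loose, it has no existential list variable, and the literals of B are favourable.

(c) If ¬H is favourable, then γ has no existential list variable, and the complements of the literals of B are favourable.

*Proof.* We use induction along the proof. Unifiers are taken to involve only the variables of the unified atoms.

For a clause of S, (b) and (c) follow from Definition 3. In (a), if 𝒴 contains no variable of A, take the empty set. Otherwise A is a data atom with all its variables in 𝒴, and B contains only data literals, so take all variables. For defining clauses, (a), (b) and (c) follow from Definitions 5 and 6. Rules R2 and R5 and clean-ups clearly preserve them.

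*Rule R3.* Let η be the resolvent of γ with γ′. Resolving A with η is, up to renaming, resolving A with γ and then resolving the selected atom with γ′. Apply (a) twice. The variables not involved in the second unification keep their membership, and (D1) and (D2) give (a) for η.

For looseness, note that resolving a loose atom with a loose clause gives a loose body. Indeed, (a) provides a detached set containing all variables of the instantiated head, and looseness of the clause allows us to add its existential variables. Now suppose that H is favourable, so that γ and γ′ are both loose. Resolve η with an instance of its head whose variables are ground. The first of the two resolutions gives a loose conjunction. By the remark and (D2), so does the second.

The statements on signs and list variables pass directly from γ and γ′ to η.

*Rule R4.* Every instance A′ of the unfolded atom is an instance of the heads K_i. So its most general unifier with K_i can be taken to be the identity on A′. The instantiated body B_i has only variables of A′. By (a) for K_i ← B_i, every set detached in A′ is detached in that body. With (D1), this preserves (a) and looseness. For the signs, (b) for the derived clauses follows from (c) for the clauses K_i ← B_i, and (c) follows from (b).

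*Rules R6 and R7.* The expansion of the body is unchanged, up to renaming the variables that folding hides. So (a) and looseness are preserved. It remains to check the sign condition for the new literal.

The required signs in its defining clauses are those of the replaced literals. In R7 the defining clauses have no existential variables, so they are loose. In R6, an existential list variable of δ would give one in γ. Finally, suppose that γ is loose. Ground the variables of its head, keep only the folded literals, and ground all their variables except the hidden ones. By (D1) and (D2) the result is loose, so δ is loose. ∎

Next we describe the interpretations that take the place of the perfect model.

**Definition 7 (Fitting Interpretation).** An interpretation J of the predicates introduced so far *fits* a program P if the following hold, where truth means truth in J.

(J1) Every true favourable atom is the head of a ground instance of a clause of P with a true body.

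(J2) If ¬A is favourable and true, then no ground instance of a clause of P with head A has a true body.

(J3) Let A be an atom, and let 𝒴 be a set of its variables that is detached in A. Then the assignments to 𝒴 fall into finitely many classes, such that assignments in one class give A the same truth value for all values of its remaining variables, of any type.

By (D1), Condition (J3) extends to conjunctions.

**Lemma 3 (Bounded Witnesses).** Let J fit P, and let γ be a clause of P with a favourable head. Fix the values of the non-list arguments of the head. Then there is a finite set of assignments to the existential variables of γ such that, for every value of the list argument, if some assignment makes the body true, then one in this set does.

*Proof.* By Lemma 2(b), the instantiated body is loose and has no existential list variable. Take one representative of each class in (J3), with all values of the variables of type `elem`. ∎

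**Lemma 4 (Preservation of Fitting).** Let J fit the first program of a transformation sequence. Extend J by making a new atom true when it is the head of an instance of a defining clause with a true body. Then J fits every program of the sequence.

*Proof.* For R1, Conditions (J1) and (J2) hold by construction. For (J3), let 𝒴 be detached in a new atom. It extends, by some existential variables, to a set detached in each instantiated defining body. Classify an assignment to 𝒴 by the sets of classes of its extensions.

Rules R2, R5, R6 and R7 do not change which atoms are heads of instances with a true body.

For R3 and R4 we use Lemma 2. Suppose the head is favourable and the body is true. Then some derived body is true, by (J1) for the unfolded atom in R3, and by (J2) in R4. Suppose the negated head is favourable and a derived body is true. Then the original body is true, by (J2) in R3, and by (J1) in R4. ∎

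We now measure proof trees. The *size* of a finite term is its number of symbols. Let w^(m) be the list w without its first m symbols. A *w-list* is a list uw^(m), and its size is the least possible value of |u|+m. A *w-literal* is a ground literal whose list argument, if any, is a w-list. Its size is the largest size of its arguments of types `fterm` and `ilist`, or 0 if it has none.

If a clause has no existential list variable, then each ground instance whose head is a w-atom consists of w-literals. The size of its lists exceeds that of the head's list by at most a constant.

A *bound* is a nondecreasing function g: ℕ → ℕ with g(n) ≥ n. Bounds never depend on w, and we put g(∞) = ∞. A *horizon* is a function next_d^k with k ≥ 1. Any finite composition of bounds and horizons, with w fixed throughout, is dominated by a horizon independent of w. To see this, take a delay above all the bounds and delays involved.

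A *J-tree* for an atom A in P is a finite tree with root A and all labels true in J. Negative literals are leaves, and the children of each atom form the body of a ground instance of a clause of P with that head. If A is favourable, then so are all labels, by Lemma 2.

**Definition 8 (Tame Interpretation).** J is *tame* for P if it fits P and there are a bound f and a horizon h with the following property. Whenever h(n,w) < ∞, every true favourable w-atom of size at most n has a J-tree in P of height at most h(n,w), whose nodes at depth i have size at most f(n+i).

We write Z(J) for the set of lists x such that prop(x) is true in J.

**Lemma 5 (The Initial Interpretation).** There is an interpretation J that is tame for S and has Z(J) = Runs(S).

*Proof.* Take M(S⁻) and make all waiting atoms true. Conditions (J1) and (J2) are clear. In (J3), either 𝒴 is empty, or A is a data atom whose remaining variables range over the finite set Σ.

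There are finitely many data atoms of size at most n, and each true one has a finite proof tree. A true atom prop(x) has a tree of height 1. The tree of a waiting w-atom of size at most n is a single branch, which ends at the first final event of its list. So its height is at most n + next_d(n,w), for any delay d. Along the branch, sizes grow by a fixed bound g at each step, and gⁱ(n) ≤ f(n+i) for f(m) = gᵐ(m). ∎

The next result is the only place where the number of strata matters.

**Proposition 1 (Preservation of Tameness).** Let P₀,…,P_r be an admissible sequence whose local stratification σ takes κ < ∞ values. If J is tame for P₀, then its extension in Lemma 4 is tame for P_r.

*Proof.* Let f and h witness tameness for P₀, and fix w. An *n-certificate* for a true favourable w-atom A of size at most n is defined as follows.

- If A is old, it is a J-tree for A in P₀ of height at most h(n,w), whose nodes at depth i have size at most f(n+i). Its *weight* is the number of its atoms of stratum σ(A).
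- If A is new, it is a ground instance of a defining clause with head A, with a true body whose literals have size at most n, together with n-certificates for the positive body literals. Its *weight* is the sum of the weights of those of stratum σ(A), or 1 if there are none.

An n-certificate is also an n′-certificate for n′ ≥ n. Its weight lies between 1 and c^(h(n,w)+2), where c ≥ 2 bounds the length of the bodies in P₀ and in the defining clauses. By tameness and Lemma 3, there is a bound e such that:

(E) If h(e(n),w) < ∞, every true favourable w-atom of size at most n has an e(n)-certificate.

Given a certificate for A, an *m-step* from it in P_k consists of a ground instance of a clause γ ∈ P_k with head A, with a true body whose literals have size at most m, together with m-certificates for the positive body literals. Call those of stratum σ(A) the *top* atoms. We require:

(W) The sum of the weights of the top atoms is at most the weight of the given certificate. Equality holds only if A is new, γ is not σ-max derived, and all top atoms are old.

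*Claim.* For each k there is a bound g_k such that, if h(g_k(n),w) < ∞, every n-certificate for an atom whose predicate has been introduced by stage k has a g_k(n)-step in P_k.

For k = 0, use the root of the tree. The inequality in (W) is then strict. For a predicate just introduced by R1, use the instance in its certificate. For the other rules, take a step in P_k. It remains a step in P_{k+1} unless its clause γ is removed, and in that case we modify it. All certified atoms below are favourable, by Lemma 2.

*R2.* The same ground clause is an instance of one of the derived clauses.

*R3.* Take a step in P_k from the certificate of the unfolded atom A₁, and substitute its body for A₁. This gives an instance of a derived clause η, with bound g_k(g_k(n)).

If A₁ is a top atom, the sum does not increase, and the inequality in (W) is now strict. Indeed, either it was strict already, or A₁ is old and its own step is strict.

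If σ(A₁) < σ(A), the top atoms are unchanged. If equality holds in (W), there is at least one top atom. So the unfolded atom is not σ-maximal in γ, and η is not σ-max derived.

*R4.* Let ¬A₁ be the unfolded literal. By (J2), some derived clause has a true body under the same valuation. The sizes of its new literals are bounded in terms of the size of A₁, because the clauses used have no existential variables. Certify the new positive literals by (E). Their strata are below σ(A), so the top atoms are unchanged.

*R5.* Use the clause with empty body. The sum is 0.

*R6.* By Condition 2 of Definition 1, the inequality in (W) is strict. The folded literals and their certificates form a certificate for the new atom K, whose size is bounded in terms of theirs. By σ-tightness, σ(K) is the largest stratum of a folded positive literal. So K is a top atom if and only if some top atom was folded, and then its weight is the sum of the weights of the folded top atoms. The sum in (W) is unchanged.

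*R7.* The new negative literal is true and of bounded size. The set of top atoms can only shrink.

Each case yields a bound independent of w, and this proves the Claim.

Put g = g_r and G(m) = gᵐ(e(m)). Take a true favourable w-atom of size at most n. Certify it by (E), and expand it repeatedly by steps in P_r. The expansion can be carried out to depth i if h(G(n+i),w) < ∞. The nodes at that depth have size at most G(n+i), and the atoms among them carry G(n+i)-certificates.

Along a branch the stratum never increases. While it stays the same, (W) shows that the following number strictly decreases: twice the weight, plus 1 if the atom is new. Choose a horizon h′ with

h′(m,w) ≥ m + 2c^(h(G(m),w)+2).

A branch through an atom at depth m−n has then ended, or dropped to a lower stratum, by depth h′(m,w)−n.

Suppose that the (κ+1)-fold iterate of h′ is finite at (n,w), and let m be the value of the κ-fold iterate. Then h(G(m),w) < ∞, so the expansion can be carried out to depth m−n. An atom at that depth would lie below κ drops of stratum, which is impossible. Hence the expansion is a complete J-tree of height at most m. So G and the (κ+1)-fold iterate of h′ witness tameness for P_r. ∎

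A useless atom may be true in J on a list with few final events. A clean-up therefore forces us to change the interpretation.

**Lemma 6 (Clean-Up).** Let J be tame for P, and let P′ be obtained from P by a clean-up. Then there are a number k and an interpretation J′, tame for P′, such that Z(J′) = D^k(Z(J)).

*Proof.* Contradictory bodies are false in J, so we may assume that those clauses have been deleted. Let f and h = next_d^k witness tameness.

No predicate with a list argument is favourable with both signs. This holds in S, and it is inherited by definitions, because the list variable of the head occurs in some defining body. Let L(x) be a favourable literal with list argument x and ground remaining arguments. Let Z_L be the set of x for which it is true in J. We make L(x) true in J′ if and only if x ∈ D^k(Z_L). All other atoms keep their values.

Call a set Z *large at x* if x ∈ D^k(Z). Definition 4 gives three facts:

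1. Large sets are non-empty, and their supersets are large.
2. If the part of a large set lying in some neighbourhood of x is covered by finitely many sets, then one of them is large.
3. The set aZ is large at ax if and only if Z is large at x.

Consequently, if a favourable literal L(vy) is true in J for all lists uy in a set that is large at ux, then L(vx) is true in J′. We call this *transfer*.

We check that J′ is tame for P. Atoms without a list argument need no attention, since the clauses concerned contain no lists.

For (J1), let A(x) be favourable and true in J′. By Lemma 3, the lists of Z_A near x are served by finitely many choices of a clause and of values for its non-list variables. One choice serves a large set. By transfer, its body at x is true in J′.

For (J2), let ¬A(x) be favourable and true in J′, and fix an instance with head A(x). Replace x by the nearby lists of Z_{¬A}. Each time, the complement of some body literal is true in J. One literal serves a large set, and transfer applies.

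Condition (J3) holds with the same classes as for J, since equal sets have equal derivatives.

For the trees, let A(x) be favourable, true in J′, and of size at most n. Write x = uw^(m) with |u|+m ≤ n, and suppose h(n,w) < ∞. Every y close enough to x has the form uw′^(m) with h(n,w′) = h(n,w). If y ∈ Z_A, then A(y) has a J-tree within the bounds of Definition 8.

These trees use finitely many choices of clauses and of values for the non-list variables, and they inspect a prefix of y of bounded length. One choice serves a large set. By transfer it gives a J′-tree for A(x), of the same height and with the same non-list arguments. The size of its lists grows by at most a constant per level. So J′ is tame for P, with h and a larger bound.

Finally, a favourable atom with a useless predicate has no J-tree, since a deepest such atom in the tree would have such a child. If it has no list argument, it is therefore false in J, because h is finite on accepting lists. Otherwise write it as A(x), and let n bound the size of its other arguments. Then h(n,w) = ∞ for all w ∈ Z_A. Lemma 1, with the delay m ↦ d(m+n), gives D^k(Z_A) = ∅.

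Thus all favourable useless atoms are false in J′. No deleted clause with a favourable head has a true body, so J′ is tame for P′. ∎

**Lemma 7 (Monadic Programs).** Let J be tame for P. Suppose that the clauses for prop and for the predicates on which it depends form a monadic program T with M(T) ⊭ ∃X prop(X). Then Z(J) has finite rank.

*Proof.* Let h witness tameness, and let w ∈ Z(J). The *type* of a position n is the set of unary predicates q of T, including prop, such that q(w^(n)) is true in J. Let N be the number of possible types. Put n₀ = 0 and n_{i+1} = n_i + h(n_i,w) + 1. We show that n_{N+1} = ∞. Since n_{N+1} is dominated by h″(0,w) for a fixed horizon h″, Lemma 1 then applies.

Suppose that n_{N+1} is finite. Choose i < j ≤ N such that n_i and n_j have the same type. Let w′ consist of the first n_i symbols of w, followed by infinitely many copies of the segment from n_i to n_j−1. Let π(m) < n_j be the position of w from which position m of w′ is copied. Then π(m+1) and π(m)+1 have the same type.

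We prove the following for every favourable literal L with a predicate of T, and every m:

(∗) If L is true in J at position π(m) of w, then L is true in M(T) at position m of w′.

Nullary literals are regarded as present at every position. We use induction on the level of L in T, treating the negative literals of each level first. By Lemma 2, the unary body atoms of the clauses concerned refer to the position just after that of the head.

Suppose that (∗) fails for a negative literal ¬q of the current level. Choose a failure for which q has a proof tree in T of least height. The clause at its root also has an instance at position π(m) of w. By (J2), some body literal is false in J at π(m)+1, and so at π(m+1). Its complement is favourable.

If that body literal is ¬r, then r has a lower level. By induction r is true in M(T) at m+1, which contradicts the proof tree. If it is an atom r, then (∗) fails for ¬r with a lower tree. This contradicts either the induction hypothesis or the choice of the failure.

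Now let L be an atom, and first suppose π(m) = n_i. It has a J-tree lying entirely at positions below n_{i+1} ≤ n_j. Copy this tree to w′. Its negative leaves have level at most that of L, so they are true in M(T). Hence so is L.

For any other m, the atom has a J-tree, because h(π(m),w) ≤ h(n_j,w) < ∞. Cut this tree at position n_j and copy it to w′. The literals at the cut are true in J at n_j, and hence at n_i. They and the negative leaves are covered by the cases already treated. This proves (∗).

For L = prop and m = 0, we obtain prop(w′) ∈ M(T), a contradiction. ∎

*Proof of Theorem 1(i).* Start from the interpretation of Lemma 5, and apply Proposition 1 and Lemma 6 to each round. We obtain an interpretation J, tame for the last program, such that Z(J) = D^k(Runs(S)) for some finite k. By Lemma 7, Z(J) has finite rank. Hence Runs(S) has finite rank. ∎
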